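# Forbidding Subcubes of the Binary Cube: An Integer Staircase for the Number of Facets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G(n,k)$ be the largest number of facets of the convex hull that remains when $k$ subcubes are deleted from $\{0,1\}^n$. We show that its exponential growth rate is an integer staircase. Let $H$ be the binary entropy function and $k=(\kappa+o(1))\log_2 n$. If $1/H(1/s)<\kappa<1/H(1/(s+1))$ for an integer $s\ge2$, then $G(n,k)=(s+o(1))^n$. Below the staircase, for large $k\le\log_2 n$, we prove $G(n,k)=2n+2^{\Theta(2^k)}$. Above it, for $k\le n$ with $k/\log n\to\infty$, we prove $G(n,k)=(k/\log n)^{(1+o(1))n}$. All three lower bounds are attained by set covering polytopes. We also consider an arbitrary forbidden set and add every inequality implied by some $k$ of its subcubes. If $k\to\infty$ and $\ln k=o(n)$, the worst-case multiplicative gap of this relaxation is $(1+o(1))\,n/(e\ln k)$.

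## 1 Introduction

When a decomposition algorithm rejects a binary assignment, it can often attribute the failure to a subset $F$ of the variables taking values $a\in\{0,1\}^F$. It then adds the inequality

$$\sum_{i\in F:\,a_i=0}x_i+\sum_{i\in F:\,a_i=1}(1-x_i)\ \ge\ 1. \tag{1}$$

If $F$ contains every variable, this is a no-good cut and removes one vertex. Otherwise it removes a whole subcube, as combinatorial Benders cuts do [7]. We ask how many facets $k$ such exclusions can create, and how much the resulting inequalities can strengthen a relaxation.

The exclusion of single vertices was introduced in [2] and quantified by Angulo [1], who proved that deleting $k$ vertices leaves at most $2n+k2^{k^2-1}$ facets. Since one subcube may contain half of all vertices, that theorem does not control subcube deletions. We show that a bound $2n+O_k(1)$ still holds, and that the additive term must be doubly exponential in $k$.

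If all deleted subcubes contain the origin, the hull is a set covering polytope with $k$ constraints and $n$ variables. Particular classes of its facets are well understood [3], but we know of no earlier determination of their maximum number in terms of $n$ and $k$. For unrestricted 0/1 polytopes, the maximum is $O((n-2)!)$ [12]. Bárány and Pór [4] proved that it is superexponential, and Castillo and Ferroni [6] recently obtained $(n-\lceil 2\log_2 n\rceil-1)!$ facets for $n\ge10$. Our main construction adapts their use of triangular numbers. It places many copies of one gadget on few constraints, using a family of partitions that originates in fast matrix multiplication [8, 13].

Angulo [1] also measured the strength of the subcube, star, tulip, and propeller inequalities of Cornuéjols and Lee [9]. Together they leave a worst-case gap $\Theta(n)$, and he suggested looking for stronger families. Each of these configurations is a union of at most $n$ subcubes. We show that no family derived from polynomially many subcubes per cut improves his bound by more than a factor $O(\log n)$.

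### 1.1 Notation and definitions

For $X\subsetneq\{0,1\}^n$, put $P_n(X):=\operatorname{conv}(\{0,1\}^n\setminus X)$. A *subcube* is the vertex set of a face of $[0,1]^n$. With $f(P)$ the number of facets of $P$, define

$$G(n,k):=\max\{f(P_n(X)):\ X\subsetneq\{0,1\}^n\text{ is a union of at most }k\text{ subcubes}\}.$$

We call (1) a *clause*, and a binary point satisfying a system of clauses a *solution*. A variable $x_i$ is *negated* in a system if the term $1-x_i$ occurs in it. We use two standard facts: $f(F)\le f(P)$ for every nonempty face $F$ of $P$, and $f(P\times[0,1])=f(P)+2$.

For an arbitrary $X\subsetneq\{0,1\}^n$, let

$$R^{(k)}(X):=\bigcap\{P_n(Y):\ Y\subseteq X\text{ is a union of at most }k\text{ subcubes}\}.$$

Using the notion of gap in [1], let $\Gamma(n,k)$ be the least $\rho$ such that

$$\min_{R^{(k)}(X)}\ell\ \ge\ \frac1\rho\,\min_{P_n(X)}\ell$$

for every such $X$ and every affine function $\ell$ that is nonnegative on $[0,1]^n$.

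We write $\log$ for $\log_2$ and identify sets with their incidence vectors. The entropy $H(\theta):=-\theta\log\theta-(1-\theta)\log(1-\theta)$ satisfies

$$\sum_{j\le\theta k}\binom kj\le 2^{H(\theta)k}\qquad\text{and}\qquad H(\theta)\le\theta\log(e/\theta)$$

for $0<\theta\le1/2$. Finally, set $\kappa_s:=1/H(1/s)$. Thus $\kappa_2=1$, $\kappa_3\approx1.089$, $\kappa_4\approx1.233$, and $\kappa_5\approx1.385$.

### 1.2 Contributions and organization

1. **Facets.** The main result is Theorem 10. For $k\sim\kappa\log n$ with $\kappa>1$ different from all $\kappa_s$, the limit of $G(n,k)^{1/n}$ exists and is an integer. It increases by one at each threshold. Table 1 places this result between the two neighboring regimes.

2. **Gaps.** Theorem 13 gives $\Gamma(n,k)=(1+o(1))\,n/(e\ln k)$ whenever $k\to\infty$ and $\ln k=o(n)$. In particular, a constant gap requires $k=2^{\Omega(n)}$.

*Table 1: Facet bounds. In the first row, $o(1)$ refers to $k\to\infty$.*

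| Regime | Bound | Theorem |
|---|---|---|
| $k\le\log n$ | $2^{(1/2-o(1))2^k}\le G(n,k)-2n\le 2^{(1+o(1))2^k}$ | 5 |
| $k\sim\kappa\log n$, $\ \kappa_s<\kappa<\kappa_{s+1}$ | $G(n,k)=(s+o(1))^n$ | 10 |
| $k/\log n\to\infty$, $\ k\le n$ | $G(n,k)=(k/\log n)^{(1+o(1))n}$ | 11 |

Section 2 counts facets, Section 3 treats gaps, and Section 4 lists what remains open.

## 2 Facet bounds

We first prove a general upper bound and then give a construction for each regime.

### 2.1 A general upper bound

For a system $\Phi$ of clauses in variables $y$, its *blocker* is the polyhedron

$$B(\Phi):=\{c\ge0:\ c^\top y\ge1\text{ for every solution }y\text{ of }\Phi\}.$$

Only inclusion-minimal solutions are needed in this definition. If $\Phi$ has at most $k$ clauses, a minimal solution has at most $k$ ones, because each of its ones is the only nonzero term of some clause.

The first lemma is a version of the volume argument for 0/1 polytopes due to Bárány; see [12, 14].

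**Lemma 1.** *Suppose that a polyhedron in $\mathbb R^{m+N}$ is defined by inequalities $a^\top c\ge\beta_a$ whose vectors $a$ are integral and lie in*

$$W:=[-1,1]^m\times\{z\in\mathbb R_+^N:\ z_1+\dots+z_N\le s\}.$$

*Then it has at most $(2(m+N))^m s^N$ vertices.*

*Proof.* At each vertex, choose $m+N$ linearly independent vectors $a$ of tight inequalities. Together with the origin they span a simplex of volume at least $1/(m+N)!$. This simplex lies in $W$ and in the normal cone of the vertex. Normal cones of different vertices have disjoint interiors, and $W$ has volume $2^ms^N/N!$. ∎

**Lemma 2.** *Let $\Phi$ have at most $k$ clauses, let $c$ be a vertex of $B(\Phi)$, and let $\Psi\subseteq\Phi$ be minimal subject to $c\in B(\Psi)$. Then:*

1. *$c$ is a vertex of $B(\Psi)$ and vanishes on the variables that do not occur in $\Psi$;*
2. *at most $k^2$ variables are negated in $\Psi$, and each of them also occurs unnegated in $\Psi$.*

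*Proof.* Since $B(\Psi)\subseteq B(\Phi)$, the point $c$ is a vertex of $B(\Psi)$. A coordinate belonging to a variable absent from $\Psi$ is constrained only by nonnegativity, so it is zero at a vertex.

Fix a clause $C\in\Psi$. By minimality of $\Psi$, some minimal solution $y$ of $\Psi\setminus\{C\}$ has $c^\top y<1$. This point violates $C$, so every variable negated in $C$ equals one in $y$. There are therefore at most $k$ such variables. Each occurs unnegated in $\Psi\setminus\{C\}$, since otherwise it could be set to zero in $y$. ∎

**Lemma 3.** *For an integer $s\ge1$, put*

$$m:=k^2+\sum_{0\le j\le k/(s+1)}\binom kj,\qquad N:=\min\{n,2^k\}. \tag{2}$$

*If $\Psi$ has at most $k$ clauses, $n$ variables, and at most $k^2$ negated variables, then $B(\Psi)$ has at most $(2(m+N))^ms^N$ vertices.*

*Proof.* For each variable $i$ that is not negated, let $A_i$ be the set of clauses containing it. Every vertex $c$ of the blocker satisfies

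$$A_i\subseteq A_{i'}\ \Longrightarrow\ c_i\le c_{i'}. \tag{3}$$

Indeed, if $c_i>c_{i'}$, any solution with $y_i=1$ becomes strictly cheaper on setting $y_i=0$ and $y_{i'}=1$. No tight inequality would then involve $c_i$.

We modify $\Psi$ in two ways, neither of which decreases the number of vertices.

First, whenever $A_i=A_{i'}$ with $i\ne i'$, delete the variable $i'$. The new blocker is isomorphic to the section $c_i=c_{i'}$ of the old one. By (3), this section contains all the old vertices.

Second, call a set of clauses *small* if it has at most $k/(s+1)$ elements. For each small set that is not already some $A_i$, add an unnegated variable to exactly those clauses. The old blocker is a coordinate projection of the new one, because a point can be lifted by giving the new coordinates the value one. Each old vertex is thus the image of a new vertex.

Call a variable that is not negated *small* or *large* according to whether $A_i$ is small. There are at most $N$ large variables and at most $m$ other variables. Let $B'$ be defined by:

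- $c\ge0$;
- $c_{i'}-c_i\ge0$ whenever $i$ is small, $i'$ is large, and $A_i\subseteq A_{i'}$;
- $c^\top y\ge1$ for every solution $y$ with at most $s$ large variables equal to one.

We claim that $B'\subseteq B(\Psi)$. Suppose that a solution contains $s+1$ large variables. For each of them, consider the clauses that contain it and none of the other $s$. These $s+1$ sets are disjoint, so one is small. Set the corresponding large variable to zero, and set the variable of that small set to one. This yields a solution with fewer large variables whose cost is no greater for any $c\in B'$. The claim follows by induction.

By (3), all vertices of $B(\Psi)$ lie in $B'$, and hence are vertices of $B'$. Now apply Lemma 1. ∎

**Theorem 4.** *For all positive integers $n,k,s$, with $m$ and $N$ as in (2),*

$$G(n,k)\le 2n+\min\left\{(2k)^n,\ \ 2^{4k^3}(2(m+N))^m s^N\right\}.$$

*Proof.* As in [1, Lemma 1], we center coordinates at a cube vertex $v$: put $y_i=x_i$ if $v_i=0$, and $y_i=1-x_i$ otherwise. Let $\Phi^v$ be the clauses of the deleted subcubes, written in these coordinates.

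Consider an inequality $\alpha^\top x\ge\beta$ that is valid for $P_n(X)$ but not for the cube. If $v$ minimizes $\alpha^\top x$ over the cube, the inequality can be written as $c^\top y\ge1$ with $c\in B(\Phi^v)$. The vector $c$ dominates a convex combination of vertices of $B(\Phi^v)$. Thus $P_n(X)$ is described by the $2n$ cube bounds and the inequalities given by the vertices of all these blockers. It suffices to count the latter.

Lemma 1, with no coordinates of the first kind and with $s=k$, shows that each blocker has at most $k^n$ vertices. This gives the first bound.

For the second, associate with each blocker vertex a subsystem $\Psi$ as in Lemma 2. Record which clauses belong to $\Psi$, and record $v$ on the variables occurring in them. The record and a vertex of $B(\Psi)$ determine the inequality in the original coordinates. By Lemma 3, it remains to show that there are at most $2^{4k^3}$ records.

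Call two variables *twins* if they occur in the same original clauses with the same signs. There are at most $3^k$ twin classes. After centering, twins have either equal signs throughout or opposite signs throughout. A negated variable of $\Psi$ occurs with both signs, so all its twins are negated too. The negated variables therefore form a union of at most $k^2$ twin classes.

There are at most $2^{k^2}$ choices for $v$ on the negated variables. On any other variable of $\Psi$, the value of $v$ is determined by a clause of $\Psi$ containing it. Hence the number of records is at most $2^k(3^k+1)^{k^2}2^{k^2}\le2^{4k^3}$. ∎

### 2.2 Few forbidden subcubes

Since $N\le2^k$, Theorem 4 gives $G(n,k)\le2n+O_k(1)$. The next theorem determines the additive term up to a factor of two in the exponent.

**Theorem 5.** *As $k\to\infty$, uniformly for $n\ge2^k$,*

$$2n+2^{(1/2-o(1))2^k}\ \le\ G(n,k)\ \le\ 2n+2^{(1+o(1))2^k}.$$

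*The upper bound holds for all $n$. The lower bound is attained by set covering polytopes.*

*Proof.* Take $s=2$ in Theorem 4. Then $m\le k^2+2^{H(1/3)k}$ with $H(1/3)<1$, which gives the upper bound.

For the lower bound, let $k$ be large and set $b:=\lfloor9k/20\rfloor$ and $d:=\lceil3k/10\rceil$. Let $\mathcal A$ consist of the sets $A\subseteq[k]$ with $k-2b\le|A|\le2b$. This family is closed under complementation. Take variables $x_A$ for $A\in\mathcal A$ and the $k$ clauses $\sum_{A\ni r}x_A\ge1$ for $r\in[k]$. Let $F$ be the face of their integer hull on which all clauses are tight. Its vertices are the partitions of $[k]$ into members of $\mathcal A$.

Call $A\in\mathcal A$ *light* if $|A|\le b$, and *middle* if $b<|A|<k-b$. Let $\mathcal Z$ consist of all light sets and one set from each complementary pair of middle sets. There are $(1-o(1))2^k$ middle sets, and therefore $2^{(1/2-o(1))2^k}$ choices of $\mathcal Z$. The inequality

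$$\sum_{A\in\mathcal Z}x_A+2\sum_{A\in\mathcal A\setminus\mathcal Z}x_A\ \ge\ 3 \tag{4}$$

is valid for $F$. It is tight at all partitions into two sets and at all partitions into three members of $\mathcal Z$.

The complement of a middle set $A$ splits into two light sets of nearly equal size. The resulting partition is tight exactly when $A\in\mathcal Z$. Hence different choices of $\mathcal Z$ give different proper faces of $F$.

To show that these faces are facets, suppose that $\sum_A g(A)x_A=\beta$ at all tight partitions. We show that this equation is a linear combination of the clause equations and equality in (4).

Call $A$ a *core* set if $d\le|A|\le b$. The complement of the union of two disjoint core sets is light. Fix $r\in[k]$, and let $A,A'\subseteq[k]\setminus\{r\}$ be disjoint with sizes in $[d,b-1]$. Compare the tight partition containing $A\cup\{r\}$ and $A'$ with the one containing $A$ and $A'\cup\{r\}$. Their third parts agree, so

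$$g(A\cup\{r\})-g(A)=g(A'\cup\{r\})-g(A').$$

The disjointness graph on these subsets of $[k]\setminus\{r\}$ is connected. Indeed, each is disjoint from some $d$-set, and two $d$-sets differing by one exchange are both disjoint from a third. The displayed difference is therefore a number $\gamma_r$ depending only on $r$.

Subtract $\gamma_r$ times the $r$th clause equation for every $r$. Now $g$ is constant on core sets. After subtracting a multiple of (4), it vanishes on them. A partition into three core sets gives $\beta=0$.

The complement of a light set with fewer than $d$ elements splits into two core sets, so $g$ vanishes on all light sets. The complement of a middle set splits into two light sets, so $g$ vanishes on $\mathcal Z$. The partitions into two sets now give $g=0$ on $\mathcal A$, as required.

Finally, $|\mathcal A|\le2^k$. Adding unused variables up to dimension $n$ contributes at least $2(n-2^k)$ further facets. ∎

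Since $G$ is nondecreasing in $k$, Theorem 5 locates the end of polynomial growth.

**Corollary 6.** *For $k=k(n)$, the function $G(n,k)$ is bounded by a polynomial in $n$ if and only if $k\le\log\log n+O(1)$.*

### 2.3 Logarithmically many forbidden subcubes

To attain the factor $s^n$ in Theorem 4, we divide the variables into blocks whose coefficients can be chosen independently. A solution will select $s$ variables from a single block. The following object enforces this with few clauses.

**Definition 7.** An *$(s,q,M)$-system* is a family of sets $A_i^b\subseteq[q]$, indexed by $i\in[s]$ and $b\in[M]$, such that $A_1^{b_1},\dots,A_s^{b_s}$ partition $[q]$ if and only if $b_1=\dots=b_s$.

Within each block, we use the fact that $j$ distinct positive integers sum to at least $\binom{j+1}2$. Turning this fact into facets by storing the triangular number in auxiliary coordinates is the idea of Castillo and Ferroni [6].

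**Proposition 8.** *There is an absolute constant $C$ with the following property. Let $s\ge2$, $T\ge1$, and $E:=\lceil CsT\log(sT)\rceil$. Suppose that an $(s,q,M)$-system exists, that $n\ge s(T+1)M+E$, and that $k\ge q+E$. Then some set covering polytope with $n$ variables and at most $k$ constraints has at least*

$$\left(\frac{(sT)!}{(T!)^s}\right)^M\ \ge\ \left(\frac{s^T}{sT+1}\right)^{sM} \tag{5}$$

*facets.*

*Proof.* The inequality in (5) holds because the balanced multinomial coefficient is the largest of at most $(sT+1)^s$ terms with sum $s^{sT}$.

*The clauses.* Let $L:=\lceil\log\binom{sT+1}2\rceil$. For $b\in[M]$, $i\in[s]$, and $0\le j\le T$, introduce variables $x_{bij}$ and $u_{ij}$. Add two switches $t_0,t_1$. Also add a vector $y$ with three variables of each weight $2^l$, for $0\le l<L$, and write $\nu(y)$ for its total weight. Every integer in $[0,2^L]$ is a value of $\nu$. Impose the clauses

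$$t_0+t_1+\sum_{b,i,j:\ r\in A_i^b}x_{bij}\ge1\qquad(r\in[q]), \tag{6}$$

$$t_0+t_1+\sum_{b,j}x_{bij}\ge1\qquad(i\in[s]), \tag{7}$$

$$(1-u_{ij})+\sum_b x_{bij}\ge1\qquad(i\in[s],\ 0\le j\le T). \tag{8}$$

Ordinary binary arithmetic gives a Boolean circuit with $O(sT\log(sT))$ gates of fan-in at most two that tests

$$\nu(y)=2^Lt_1+\binom{J+1}2,\qquad\text{where }J:=\sum_{i,j}j\,u_{ij}.$$

Introduce a vector $z$ with one variable per gate. At most four clauses per gate express that $z$ is computed correctly, and one more expresses that the circuit accepts. Add the term $t_0$ to each of these clauses, so that $t_0=1$ disables them. Finally, impose $(1-t_0)+(1-y_h)\ge1$ for every coordinate $y_h$ of $y$.

Let $F$ be the face of the integer hull on which (6)–(8) are tight. By Definition 7, its vertices are exactly the following.

- **Type I.** Here $t_0=1$, the vector $z$ is arbitrary, and all other variables vanish.
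- **Type II.** Here $t_0=0$, $t_1=1$, $x=0$, and $\nu(y)=2^L$.
- **Type III.** Here $t_0=t_1=0$. For some block $b$ and some $(j_1,\dots,j_s)$ with sum $J$, the ones of $x$ are the entries $x_{bij_i}$ for $i\in[s]$, and $\nu(y)=\binom{J+1}2$.

In types II and III, the vectors $u$ and $z$ are determined by the other variables.

*The inequalities.* For each block $b$, choose a word $\sigma_b$ of length $sT$ in which each letter of $[s]$ appears $T$ times. Let $c_{bij}$ be the sum of the positions of the first $j$ occurrences of $i$ in $\sigma_b$, with $c_{bi0}=0$. Define

$$\Sigma:=2^Lt_1+\sum_{b,i,j}c_{bij}x_{bij}-\nu(y).$$

This function vanishes at all vertices of types I and II. At a vertex of type III, $\sum_i c_{bij_i}$ is a sum of $J$ distinct positive integers. Thus $\Sigma\ge0$, with equality exactly when $(j_1,\dots,j_s)$ lists the letter counts of a prefix of $\sigma_b$.

A word is determined by its prefix counts, and not every vector is a prefix count. Different choices of words therefore give different proper faces of $F$. Their number is the left side of (5).

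*These faces are facets.* Let $g$ be an affine function vanishing at all vertices with $\Sigma=0$. We show that $g$ agrees on $F$ with a multiple of $\Sigma$. Using equality in (7) and (8), we may assume that $g$ involves neither $t_0$ nor $u$. The vertices of type I show that its constant term and its $z$-coefficients vanish.

For each $l<L$, there are vertices of type II that use any two variables of weight $2^l$ and one variable of each larger weight. Varying the pair shows that the three variables of weight $2^l$ have a common coefficient $\eta_l$ in $g$. Comparing the vertices for $l$ and $l+1$ gives $\eta_{l+1}=2\eta_l$. Replace $g$ by $g+\eta_0\Sigma$. Its $y$-coefficients now vanish, and by type II so does its $t_1$-coefficient.

We are left with $g=\sum g_{bij}x_{bij}$. Comparing consecutive prefixes of $\sigma_b$ gives $g_{bij}=g_{b,i,j-1}$ for all $i$ and all $j\ge1$. The empty prefix gives $\sum_i g_{bi0}=0$. Hence $g$ vanishes on all of $F$.

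*Removing negations.* For each negated variable $\xi$, add a variable $\xi'$ and the clause $\xi+\xi'\ge1$, and replace $1-\xi$ by $\xi'$ throughout. The old hull is affinely isomorphic to the face of the new hull on which the added clauses are tight. No variable $x_{bij}$ is negated. Thus the final set covering instance has $s(T+1)M+O(sT\log(sT))$ variables and $q+O(sT\log(sT))$ constraints. Add unused variables to reach dimension $n$. ∎

We next need systems with many blocks. The following lemma is known: it underlies the work of Coppersmith and Winograd [8] for $s=3$, and of Vrana and Christandl [13] in general. We include their hashing argument in the form needed here.

**Lemma 9.** *Fix $s\ge2$. As $q\to\infty$ through multiples of $s$, there are $(s,q,M)$-systems with $M\ge2^{(H(1/s)-o(1))q}$.*

*Proof.* For $s=2$, take all pairs $(A,[q]\setminus A)$. Assume $s\ge3$. Put

$$\Lambda:=(s-1)^{(s-1)q/(s(s-2))},$$

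and choose a prime $p$ with $2s^s\Lambda\le p\le4s^s\Lambda$. Behrend's sphere construction [5] gives a set $D\subseteq\{1,\dots,\lfloor p/s\rfloor\}$ of size $p^{1-o(1)}$ in which

$$z_1+\dots+z_{s-1}=(s-1)z_s$$

has only constant solutions. Both sides are less than $p$, so this remains true in $\mathbb F_p$.

Choose $\omega_1,\dots,\omega_q,\tau_1,\dots,\tau_{s-1}$ independently and uniformly in $\mathbb F_p$. With $\omega(A):=\sum_{r\in A}\omega_r$, define

$$\phi_i(A):=\tau_i+\omega(A)\quad(i<s),\qquad \phi_s(A):=\frac{\tau_1+\dots+\tau_{s-1}+\omega([q]\setminus A)}{s-1}.$$

Consider ordered partitions $\mathbf A=(A_1,\dots,A_s)$ of $[q]$ into equal parts. Say that $\mathbf A$ *survives* if $\phi_i(A_i)\in D$ for all $i$. These values satisfy the equation above, so in a surviving partition they are all equal. For every fixed $\omega$, the survival probability is $|D|p^{1-s}$. In particular, $\omega$ remains uniform when we condition on the survival of $\mathbf A$.

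Say that $\mathbf A'\ne\mathbf A$ *conflicts* with $\mathbf A$ if $A_i'=A_i$ for some $i$. If two conflicting partitions survive, they have the same common value in $D$, and so

$$\omega(A_i')=\omega(A_i)\qquad\text{for all }i\in[s]. \tag{9}$$

Form a graph on $[s]$ by joining distinct $i,j$ whenever $A_i\cap A_j'\ne\emptyset$. Let $s_1,s_2,\dots$ be the sizes of its components. The nonzero columns of the linear system (9) are signed incidence vectors of its edges. The system therefore has rank $d:=\sum_l(s_l-1)\ge1$, and holds with probability $p^{-d}$.

The shared part gives an isolated vertex, so every $s_l\le s-1$. Given $\mathbf A$ and the components, the number of possible $\mathbf A'$ is at most

$$\prod_l s_l^{\,s_lq/s}\le\Lambda^d,$$

by convexity of $x\log x$ on $[1,s-1]$. There are at most $s^s$ choices of components. Conditioned on $\mathbf A$ surviving, the probability that some conflicting partition survives is thus at most $s^s\Lambda/p\le1/2$.

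For some outcome, the number of survivors that conflict with no other survivor is therefore at least

$$\frac12\cdot\frac{q!}{((q/s)!)^s}\,|D|\,p^{1-s}=s^q\Lambda^{2-s}\,2^{-o(q)}=2^{(H(1/s)-o(1))q}.$$

List these survivors as $\mathbf A^1,\dots,\mathbf A^M$. If $A_1^{b_1},\dots,A_s^{b_s}$ form a partition, then it survives and shares a part with each $\mathbf A^{b_i}$. It must equal all of them, so $b_1=\dots=b_s$. ∎

**Theorem 10.** *Fix an integer $s\ge2$ and a real number $\kappa$ with $\kappa_s<\kappa<\kappa_{s+1}$. If $k=(\kappa+o(1))\log n$, then*

$$G(n,k)=(s+o(1))^n.$$

*The same formula holds for the maximum over set covering polytopes with $n$ variables and at most $k$ constraints.*

*Proof.* Since $\kappa H(1/(s+1))<1$, the quantity $m$ in (2) is $O(n^{1-\varepsilon})$ for some $\varepsilon>0$. Theorem 4 gives $G(n,k)\le2^{o(n)}s^n$.

For the lower bound, fix $T$, so that $E$ in Proposition 8 is constant. Let $q$ be the largest multiple of $s$ not exceeding $k-E$. Since $\kappa H(1/s)>1$, Lemma 9 gives a system with at least $n$ blocks when $n$ is large. Keep $M:=\lfloor(n-E)/(s(T+1))\rfloor$ of them. Proposition 8 yields set covering polytopes showing that

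$$\liminf_{n\to\infty}G(n,k)^{1/n}\ \ge\ \left(\frac{s^T}{sT+1}\right)^{1/(T+1)}.$$

The right side tends to $s$ as $T\to\infty$. ∎

### 2.4 Superlogarithmically many forbidden subcubes

When $s$ grows, a simple explicit system is enough.

**Theorem 11.** *If $n\to\infty$, $k\le n$, and $k/\log n\to\infty$, then*

$$\log G(n,k)=(1+o(1))\,n\log\frac{k}{\log n}.$$

*The lower bound is attained by set covering polytopes.*

*Proof.* Write $R:=k/\log n$. If $k\ge n^{1/4}$, then $\log(2k)=(1+o(1))\log R$, and the first bound of Theorem 4 suffices. Otherwise, take $s:=\lceil8R\log R\rceil$ in the second bound. For large $R$ we have $H(1/(s+1))\le1/(2R)$, and hence $m\le2\sqrt n$. As $k^3\le n^{3/4}$, we obtain $\log G(n,k)\le n\log s+o(n)$, which is the required upper bound.

For the lower bound, set $T:=\lceil\log R\rceil$ and $s:=\lfloor R/T^2\rfloor$. Then $E=O(R)=o(k)$. With $M:=\lfloor(n-E)/(s(T+1))\rfloor$, we have $sTM=(1-o(1))n$.

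Label the blocks by distinct binary strings of length $h:=\lceil\log n\rceil$. Take the ground set $[s-1]\times[h]\times\{0,1\}$, which has size $q=o(k)$. For each $i<s$ and $l\in[h]$, put $(i,l,b(l))$ in $A_i^b$ and $(i,l,1-b(l))$ in $A_{i+1}^b$, where $b(l)$ is the $l$th bit of $b$. The sets $A_i^{b_i}$ partition the ground set exactly when consecutive labels agree. This is an $(s,q,M)$-system, and Proposition 8 gives

$$\log G(n,k)\ge sM\bigl(T\log s-\log(sT+1)\bigr)=(1-o(1))\,n\log R. \qquad ∎$$

## 3 Gaps for cuts derived from $k$ subcubes

The relaxation $R^{(k)}(X)$ enforces all the facets counted above, for every choice of $k$ subcubes inside $X$. For $k\ge n$, it is contained in the relaxation of [1, Theorem 22]. We now determine its worst-case gap.

The upper bound uses covering families of the kind studied in exponential-time approximation [11], together with a grouping of sorted weights similar to that in [10].

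**Lemma 12.** *If $k\to\infty$ and $\ln k=o(n)$, there is a number $\rho=(1+o(1))\,n/(e\ln k)$ with the following property. For any collection of at most $n$ items with weights in $[0,1]$, there are at most $k$ sets of weight at most $\rho$ such that every set of weight at most one is contained in one of them.*

*Proof.* If there are no items, take the empty set. Otherwise put

$$g:=\lceil n/\ln^2k\rceil,\qquad\varepsilon:=1/\ln k,\qquad\lambda:=\ln k-4\ln\ln k.$$

Sort the items by weight and divide them into consecutive groups of size $g$, the last possibly smaller. The number $d$ of groups satisfies $d\le\ln^2k+1$ and $gd\le n+g$. Let $w_j$ be the least item weight in group $j$.

A set of items of weight at most one meets a set $S$ of groups with $w(S)\le1$. Conversely, the items in a set $U$ of groups have total weight at most $g(w(U)+1)$. This holds because the differences between the largest and smallest weights in the groups sum to at most one.

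Choose $U$ at random, including each group $j$ independently with probability $e^{-\lambda w_j}$. Fix $S$ with $w(S)\le1$. Then $S\subseteq U$ with probability at least $e^{-\lambda}$. Conditioned on this event,

$$\mathbb E\,w(U\setminus S)\le\sum_j w_je^{-\lambda w_j}\le\frac d{e\lambda}.$$

By Markov's inequality, with probability at least $\varepsilon e^{-\lambda}/2=\ln^3k/(2k)$ we have both

$$S\subseteq U\qquad\text{and}\qquad w(U)\le1+\frac{(1+\varepsilon)d}{e\lambda}.$$

Take $k$ independent samples and discard those exceeding this weight bound. The probability that some $S$ remains uncovered is at most $2^d\exp(-\tfrac12\ln^3k)$, which is less than one for large $k$. The lemma therefore holds with

$$\rho:=2g+\frac{(1+\varepsilon)(n+g)}{e\lambda}=(1+o(1))\frac n{e\ln k}. \qquad ∎$$

**Theorem 13.** *If $k\to\infty$ and $\ln k=o(n)$, then*

$$\Gamma(n,k)=(1+o(1))\frac n{e\ln k}.$$

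*Proof.* For the upper bound, complement coordinates so that $\ell(x)=\alpha+w^\top x$ with $\alpha\ge0$ and $w\ge0$. Let $\beta$ be the minimum of $w^\top x$ over $P_n(X)$. We may assume $\beta>0$. Take $\rho$ from Lemma 12 and any $\tau$ with $0<\tau<\beta/\rho$. Apply the lemma to the weights $w_i/\tau$ that are at most one.

Each resulting set $U$ has $w(U)<\beta$, so the subcube of all subsets of $U$ lies in $X$. The union $Y$ of these subcubes contains every vertex of weight at most $\tau$. Hence $w^\top x\ge\tau$ on $P_n(Y)$, and therefore on $R^{(k)}(X)$. Letting $\tau$ tend to $\beta/\rho$ gives

$$\min_{R^{(k)}(X)}\ell\ \ge\ \alpha+\frac\beta\rho\ \ge\ \frac{\alpha+\beta}\rho.$$

For the lower bound, let $X$ consist of all vertices with at most $n/e$ ones, and let $\ell(x):=\sum_ix_i$. Put

$$t:=\lceil\ln k+\ln\ln k\rceil,\qquad\delta:=1/\ln k,\qquad\bar x:=\frac{t}{(1-\delta)n}\mathbf 1.$$

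For large $n$, the point $\bar x$ lies in the cube. We show that it lies in $R^{(k)}(X)$.

Let $Y\subseteq X$ be a union of at most $k$ subcubes. Each has a unique maximal vertex $U_j$, with $|U_j|\le n/e$. Let $\mathcal U$ be the family of sets contained in no $U_j$. It is disjoint from $Y$ and closed under taking supersets.

A uniformly random $t$-set lies outside $\mathcal U$ with probability at most $ke^{-t}\le\delta$. Conditioned on lying in $\mathcal U$, its expected incidence vector is at most $\bar x$ in every coordinate. Since $\operatorname{conv}(\mathcal U)$ is closed under increasing coordinates within the cube, $\bar x\in\operatorname{conv}(\mathcal U)\subseteq P_n(Y)$.

Thus $\bar x\in R^{(k)}(X)$, while $\ell\ge n/e$ on $P_n(X)$. It follows that

$$\Gamma(n,k)\ge\frac{(1-\delta)n}{et}=(1-o(1))\frac n{e\ln k}. \qquad ∎$$

## 4 Concluding remarks

The bound $2n+O_k(1)$ extends from forbidden vertices to forbidden subcubes, but polynomial growth ends just beyond $\log\log n$ subcubes. Beyond $\log n$ subcubes, the growth rate passes through the integers $2,3,4,\dots$ at explicit entropy thresholds. Although these facets are numerous, all cuts derived from polynomially many subcubes at a time still leave a gap $\Omega(n/\log n)$.

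Two questions about facets remain open. Theorem 5 leaves the coefficient of $2^k$ in the exponent between $1/2$ and $1$. Theorem 10 excludes the thresholds themselves, and we do not know how $G(n,k)^{1/n}$ passes from $s-1$ to $s$ when $k\sim\kappa_s\log n$.
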